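\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bar\alpha}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title{Sharp pathwise error of the stochastic modified equation for asynchronous stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely the stochastic modified equation of An, Lu and Ying can follow asynchronous stochastic gradient descent (ASGD). For step size $\eta$ and geometric staleness with parameter $\mu$, their error bound at a fixed time is of order $\alpha=\sqrt{\eta/(1-\mu)}$. For Lipschitz gradients and a run started from a single point, we couple the entire trajectories with an error of order $\max(1,\alpha)\,\eta\log(1/\eta)$, uniformly as $\mu\to1$. A quadratic example shows that this order is optimal in both parameters. The proof needs no convexity, no bound on the iterates and no nondegeneracy of the noise. At the cost of a factor $\sqrt{\log(1/\eta)}$, it extends to arbitrary bounded initial histories and to a delay equation for arbitrary staleness distributions.
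\end{abstract}

\section{Introduction}

Training a model on $n$ samples leads to the problem
\begin{equation}
\min_{x\in\RR^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i ,
\end{equation}
in which $f_i$ is the loss on the $i$th sample. Stochastic gradient descent (SGD) follows the gradient of one random $f_i$ at a time. In asynchronous SGD (ASGD), many processors compute such gradients without waiting for one another \cite{AD,Hogwild}, so each gradient is evaluated at an outdated iterate. The random delays change both the mean motion and the noise. Continuous-time models make these effects easier to study, provided that their error is smaller than the fluctuations they are meant to describe. This paper finds the size of that error.

\subsection{Related Work}

Li, Tai and E \cite{LTE} introduced stochastic modified equations (SMEs) as weak approximations of SGD. An, Lu and Ying \cite{ALY} derived an equation of Langevin type, called SME-ASGD, for geometric staleness with parameter $\mu$. It accounts for the link between asynchrony and momentum found by Mitliagkas et al.\ \cite{MZHR}. With step size $\eta$ and $\Delta t=\sqrt{\eta(1-\mu)}$, their main theorem compares the solution $X$ with the iterates $x_k$:
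\begin{equation}\label{old}
\sup_{k\Delta t\le T}\E|X_{k\Delta t}-x_k|\le K_T\frac{\Delta t}{1-\mu}=K_T\,\alpha,
\qquad \alpha=\sqrt{\frac{\eta}{1-\mu}} .
\end{equation}
It assumes Lipschitz gradients, bounded iterates and bounded noise. The friction in SME-ASGD is $1/\alpha$, so \eqref{old} does not tend to zero when the friction stays bounded. This is the case when the mean delay is of order $1/\eta$ or larger.

He et al.\ \cite{He} use stochastic delay equations for bounded delays. Their terminal-time estimate contains a term that decreases with the batch size but not with $\eta$. Delay equations also underlie the analysis of distributed SGD in \cite{YCP}. For synchronous methods, Fontaine, De Bortoli and Durmus \cite{FDD} prove mean-square bounds, and Guillin et al.\ \cite{GWXY} compare momentum SGD with a Langevin diffusion. The closest pathwise result that we know is due to Keslin and Wu \cite{KW}. For a strongly convex objective and noise with $p$ moments, they couple SGD after a burn-in with an Ornstein--Uhlenbeck process. The error is of order $\eta^{1-1/p}$ in probability, up to logarithms. Like them, we first freeze the noise and then couple its partial sums. We have to treat in addition the transient phase, nonconvex losses and unbounded delays.

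Logarithmic couplings of partial sums go back to Koml\'os, Major and Tusn\'ady \cite{KMT}, and to Sakhanenko \cite{Sak} for scalar summands with different laws. The multivariate versions of Einmahl \cite{Ein} and Zaitsev \cite{Zai} require a fixed law or well-conditioned block covariances. The noise of ASGD need not have either property. We build instead on the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}, which Mies and Steland \cite{MS} applied to partial sums with polynomial rates.

\subsection{Our Contributions}

Put $\ba=\max(1,\alpha)$. For runs started from a single point, we show that the worst-case error between the trajectories of ASGD and SME-ASGD, under the best coupling, has the exact order
\[
\ba\,\eta\log(1/\eta)=\alpha\cdot\max(\eta,\Delta t)\log(1/\eta).
\]

Section 2 recalls SME-ASGD and writes it as an equation with Lipschitz path-dependent coefficients. It also gives a companion equation for general staleness. Section 3 proves the upper bounds. Besides improving the rate in \eqref{old}, they put the maximum over time inside a mean-square norm. They cover $T\max(1/\Delta t,1/\eta)$ steps and remove the boundedness assumptions on the iterates and the noise. Section 4 proves the matching lower bound. It also shows that couplings built one step at a time cannot beat $\ba\sqrt\eta$. The appendices contain the coefficient estimates and the auxiliary Gaussian couplings.

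\section{Stochastic Modified Equations}

We study the recursion
\begin{equation}\label{asgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_k}(x_{k-\tau_k}),\qquad k\ge0,\quad 0<\eta\le1 .
\end{equation}

\begin{assump}\label{as}
The indices $\gamma_k$ are i.i.d.\ and uniform on $\{1,\dots,n\}$. The delays $\tau_k$ are i.i.d.\ on $\{0,1,\dots\}$ and independent of the indices. Every $\nabla f_i$ is $L$-Lipschitz. The history $(x_l)_{l\le0}$ is deterministic, and $|\nabla f_i(x_l)|\le M$ for all $i$ and all $l\le0$.
\end{assump}

The history is \emph{constant} if $x_l=x_0$ for all $l\le0$, as when all processors start from the same point. The staleness is \emph{geometric} if $\PP(\tau_k=l)=(1-\mu)\mu^l$. We write $(\gamma,\tau)$ for a generic copy of $(\gamma_k,\tau_k)$ and set
\[
\eps=1-\mu,\qquad \ell=\log(e^2/\eta).
\]
The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the $L^p(\PP)$ norm by $\|\cdot\|_p$. For a path $z$, let $|z|_{[0,s]}=\sup_{0\le r\le s}|z(r)|$. A sequence $(z_k)$ is identified with the step function $z(s)=z_{\lfloor s\rfloor}$. All paths are measurable and locally bounded, and satisfy $z(0)=x_0$.

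\subsection{Geometric staleness}

Let $\mathcal C(x)=\Cov\nabla f_\gamma(x)$. After collecting terms in its covariance equation, the SME-ASGD of \cite[Section 2.2]{ALY} reads
\begin{equation}\label{sme}
\begin{aligned}
dX_t&=Y_t\,dt+\eta^{3/4}\eps^{-1/4}\,\Sigma_t^{1/2}\,dB_t,\\
dY_t&=-u_t\,dt,\qquad u_t=\nabla f(X_t)+Y_t/\alpha,\\
d\Sigma_t&=\alpha^{-1}\bigl(\mathcal C(X_t)-\Sigma_t+\mu^{-1}u_tu_t^\top\bigr)\,dt .
\end{aligned}
\end{equation}
Here $X_0=x_0$, while $-Y_0/\alpha$ and $\Sigma_0$ are the mean and covariance of $\nabla f_\gamma(x_{-\tau})$.

It is convenient to count time in iterations, so let $U_s=X_{s\Delta t}$ and $W_s=B_{s\Delta t}/\sqrt{\Delta t}$. The last two equations in \eqref{sme} determine $-Y_{s\Delta t}/\alpha$ and $\Sigma_{s\Delta t}^{1/2}$ from the path of $U$ on $[0,s]$. Call these functionals $\tilde g_s[U]$ and $\tilde\sigma_s[U]$. Then
\begin{equation}\label{sme2}
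dU_s=-\eta\,\tilde g_s[U]\,ds+\eta\,\tilde\sigma_s[U]\,dW_s .
\end{equation}

\subsection{General staleness}

Extend each path by $z(s)=x_{\lfloor s\rfloor}$ for $s<0$. Averaging over $(\gamma,\tau)$ only, define
\[
g_s[z]=\E\,\nabla f_\gamma(z(s-\tau)),\qquad
\sigma_s[z]=\bigl(\Cov\nabla f_\gamma(z(s-\tau))\bigr)^{1/2}.
\]
For any law of $\tau$ we may then consider the delay SME
\begin{equation}\label{dsme}
dU_s=-\eta\,g_s[U]\,ds+\eta\,\sigma_s[U]\,dW_s,\qquad U_0=x_0 .
\end{equation}

An error can propagate only through reads of iterates produced after time $0$. We therefore work with a number of steps $N\ge1$ and a number $q\in[0,1]$ such that
\begin{equation}\label{hor}
\PP(\tau<N)\le q,\qquad \eta Nq\le\Lambda,\qquad\text{and we put } R=1+\eta N .
\end{equation}
In particular $qR\le1+\Lambda$. For \eqref{sme2} we always take $q=\min(1,N\eps)$ and assume $\mu\ge\mu_0>0$. The letter $K$ denotes constants that depend only on $L$, $M$, $\Lambda$ and, for \eqref{sme2}, on $\mu_0$. The letter $C$ denotes absolute constants.

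Our reference trajectory is the mean recursion
\[
\bar x_{k+1}=\bar x_k-\eta\,g_k[\bar x],\qquad \bar x_l=x_l\quad(l\le0).
\]
Since $|g_k[\bar x]|\le M+Lq|\bar x-x_0|_{[0,k]}$ for $k<N$, Gronwall's inequality gives
\begin{equation}\label{mean}
|\bar x-x_0|_{[0,N]}\le \eta NMe^{L\Lambda},\qquad |\bar x_{k+1}-\bar x_k|\le K\eta\quad(0\le k<N).
\end{equation}

\begin{lemma}\label{coef}
For $0\le s<N$ and all paths $z,z'$,
\begin{equation}\label{lip}
\begin{gathered}
|g_s[z]|\le M+Lq|z-x_0|_{[0,s]},\qquad |g_s[z]-g_s[z']|\le Lq|z-z'|_{[0,s]},\\
|\sigma_s[z]-\sigma_s[z']|^2\le Kq|z-z'|_{[0,s]}^2 .
\end{gathered}
\end{equation}
For geometric staleness, the same bounds hold for $\tilde g$ and $\tilde\sigma$. Moreover, for every sequence $z$, with $\TV(z)=\sum_{k=0}^{N-1}|z_{k+1}-z_k|$,
\begin{equation}\label{cons}
\int_0^N|\tilde g_s[z]-g_s[z]|\,ds\le K(1+q\TV(z)),\qquad
\int_0^N|\tilde\sigma_s[\bar x]-\sigma_s[\bar x]|^2ds\le KR^2 .
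\end{equation}
\end{lemma}

The proof is in Appendix A. By \eqref{lip} and Picard iteration, \eqref{sme2} and \eqref{dsme} have unique strong solutions with square-integrable suprema on $[0,N]$, even if the covariance is singular.

\section{Pathwise approximation error of the modified equation}

A \emph{coupling} is a joint law of $(\gamma_k,\tau_k)_{k\ge0}$ and the Brownian motion with the prescribed marginals. Each of the two processes is a function of its own noise. Noting that $\ba/\eta=\max(1/\Delta t,1/\eta)$, we measure the error by
\[
\Err_T=\max_{0\le k\le T\ba/\eta}|X_{k\Delta t}-x_k| .
\]

\begin{theorem}\label{main}
Let Assumption \ref{as} hold with geometric staleness. Let $T>0$, $0<\eta\le1$ and $0<\mu_0\le\mu<1$. There is a constant $K=K(T,L,M,\mu_0)$ with the following properties.
\begin{enumerate}
\item[(a)] Every coupling satisfies $\|\Err_T\|_2\le K\ba\sqrt\eta$.
\item[(b)] Some coupling satisfies $\|\Err_T\|_2\le K\sqrt d\;\ba\,\eta\,\ell^{3/2}$.
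\item[(c)] If the history is constant, some coupling satisfies
\[
\|\Err_T\|_2\le K(n+\sqrt d)\,\ba\,\eta\,\ell .
\]
If $d=1$, then for every history some coupling satisfies $\|\Err_T\|_2\le K\ba\,\eta\,\ell$.
\end{enumerate}
\end{theorem}

Since $\ba\sqrt\eta\le\alpha$, part (a) already gives the rate \eqref{old} without bounds on the iterates or the noise. For fixed $\mu$, part (c) replaces the order $\Delta t$ by $\Delta t^2\log(1/\Delta t)$, on a horizon that is longer by a factor of order $1/\Delta t$. For $1-\mu$ comparable to $\eta$, it replaces a bound of order one by $\Delta t\log(1/\Delta t)$. The parameter $\mu_0$ enters only through the coefficient $1/\mu$ in \eqref{sme}.

\begin{theorem}\label{general}
Let Assumption \ref{as} hold with any staleness law. Let $U$ solve \eqref{dsme}, and suppose that $\eta N\,\PP(\tau<N)\le\Lambda$. Then some coupling satisfies
\[
\Bigl\|\max_{0\le k\le N}|U_k-x_k|\Bigr\|_2\le K(L,M,\Lambda)\sqrt d\,(1+\eta N)\,\eta\,\ell^{3/2}.
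\]
For $d=1$, the factor $\ell^{3/2}$ can be replaced by $\ell$.
\end{theorem}

In particular, over $T/\eta$ steps the bound is uniform over all staleness laws, including those with infinite mean.

The proofs reduce the problem to independent summands. For $0\le k<N$, let
\[
\bar\xi_k=g_k[\bar x]-\nabla f_{\gamma_k}(\bar x_{k-\tau_k}),\qquad
\bar\sigma_k=\sigma_k[\bar x],\qquad
\zeta_k=\bar\sigma_k(W_{k+1}-W_k).
\]
Each of $\bar\xi$ and $\zeta$ is a sequence of independent centered vectors with covariances $\bar\sigma_k^2$. By \eqref{hor} and \eqref{mean},
\begin{equation}\label{size}
|\bar\xi_k|\le KR,\qquad \sum_{k<N}|\bar\sigma_k|^2\le KN(1+qR^2)\le KR^2/\eta .
\end{equation}
For a finite sequence $v$, write $\D(v)=\max_k|\sum_{l\le k}v_l|$.

\begin{proposition}\label{red}
Assume \eqref{hor}. Let $U$ solve \eqref{sme2} or \eqref{dsme}, and put $\delta_k=\max_{0\le l\le k}|U_l-x_l|$. Every coupling satisfies $\|\delta_N\|_2\le KR\sqrt\eta$, as well as
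\begin{align}
\|\delta_N\|_2&\le K\eta\,\|\D(\bar\xi-\zeta)\|_2+KR\eta\sqrt\ell,\label{up}\\
\eta\,\|\D(\bar\xi-\zeta)\|_2&\le K\|\delta_N\|_2+KR\eta\sqrt\ell .\label{down}
\end{align}
\end{proposition}

\begin{proof}
We treat \eqref{sme2}. For \eqref{dsme}, replace $\tilde g,\tilde\sigma$ by $g,\sigma$, which makes \eqref{cons} trivial. The moment estimates below involve one process at a time, in its own filtration, so they do not depend on the coupling.

\emph{The algorithm.} Let $\xi_l=g_l[x]-\nabla f_{\gamma_l}(x_{l-\tau_l})$. Then
\begin{equation}\label{decx}
x_k=x_0-\eta\int_0^kg_s[x]\,ds+\eta\sum_{l<k}\bar\xi_l+\eta\mathcal M_k,
\qquad \mathcal M_k=\sum_{l<k}(\xi_l-\bar\xi_l).
\end{equation}
Put $e_k=\E|x-\bar x|^2_{[0,k]}$. The martingale $\mathcal M$ has increments with $\E|\xi_l-\bar\xi_l|^2\le L^2qe_l$. Doob's inequality, \eqref{lip} and \eqref{size} give
\[
e_k\le K(\eta^2q^2N+\eta^2q)\sum_{l<k}e_l+K\eta R^2\le\frac KN\sum_{l<k}e_l+K\eta R^2 .
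\]
By Gronwall's inequality, and then by Doob's inequality again,
\begin{equation}\label{estx}
e_N\le K\eta R^2,\qquad \E|\mathcal M|_{[0,N]}^2\le KNq\eta R^2\le KR^2 .
\end{equation}
Also $\TV(x)\le\eta N(M+L|x-x_0|_{[0,N]})$, so that
\begin{equation}\label{tv}
q\|\TV(x)\|_2\le KR .
\end{equation}

\emph{The equation.} Write
\begin{equation}\label{decU}
U_s=x_0-\eta\int_0^s\tilde g_r[U]\,dr+\eta Z_s+\eta\tilde{\mathcal M}_s,
\end{equation}
where $Z_s=\int_0^s\sigma_r[\bar x]\,dW_r$ and $\tilde{\mathcal M}_s=\int_0^s(\tilde\sigma_r[U]-\sigma_r[\bar x])\,dW_r$. By \eqref{mean} and \eqref{cons}, $\bar x(s)$ is within $K\eta$ of $x_0-\eta\int_0^s\tilde g_r[\bar x]\,dr$. Put $\tilde e(s)=\E|U-\bar x|^2_{[0,s]}$. Lemma \ref{coef}, \eqref{size} and Doob's inequality yield
\[
\E|\tilde{\mathcal M}|^2_{[0,s]}\le Kq\int_0^s\tilde e(r)\,dr+KR^2,\qquad
\tilde e(s)\le\frac KN\int_0^s\tilde e(r)\,dr+K\eta R^2 .
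\]
Gronwall's inequality and the first bound in \eqref{lip} now give
\begin{equation}\label{estU}
\tilde e(N)\le K\eta R^2,\qquad \E|\tilde{\mathcal M}|_{[0,N]}^2\le KR^2,\qquad
\E\sup_{s<N}|\tilde g_s[U]|^2\le K .
\end{equation}
Together, \eqref{estx} and \eqref{estU} prove that $\|\delta_N\|_2\le KR\sqrt\eta$.

Next let $w=\sup_{s\le N}|U_s-U_{\lfloor s\rfloor}|$. Gaussian moment bounds and \eqref{size} show that
\[
\E\sup_{s\le N}|Z_s-Z_{\lfloor s\rfloor}|^\ell\le\sum_{k<N}(C\sqrt\ell\,|\bar\sigma_k|)^\ell\le(KR\sqrt\ell)^\ell/\eta .
\]
As $\ell\ge2$ and $\eta^{-1/\ell}\le e$, we obtain $\|w\|_2\le KR\eta\sqrt\ell$ from \eqref{decU} and \eqref{estU}.

\emph{The comparison.} Subtracting \eqref{decx} from \eqref{decU} gives
\begin{equation}\label{diff}
U_k-x_k=-\eta\int_0^k(\tilde g_s[U]-\tilde g_s[x])\,ds+\eta\sum_{l<k}(\zeta_l-\bar\xi_l)+r_k,
\end{equation}
with $r_k=\eta(\tilde{\mathcal M}_k-\mathcal M_k)-\eta\int_0^k(\tilde g_s[x]-g_s[x])\,ds$. By \eqref{cons}, \eqref{estx}, \eqref{tv} and \eqref{estU}, we have $\|\max_k|r_k|\|_2\le KR\eta$. The first term on the right of \eqref{diff} has norm at most $\eta Lq\sum_{l<k}(\delta_l+w)$. Gronwall's inequality, applied to each realization, proves \eqref{up}. Solving \eqref{diff} for the sum and using the same bounds proves \eqref{down}.
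\end{proof}

\begin{proposition}\label{gauss}
Under \eqref{hor}, the sequences $\bar\xi$ and $\zeta$ can be coupled so that $\|\D(\bar\xi-\zeta)\|_2$ is at most
\begin{enumerate}
\item[(i)] $K\sqrt d\,R\,\ell^{3/2}$ in general;
\item[(ii)] $KR\,\ell$ if $d=1$;
\item[(iii)] $K(n+\sqrt d)R\,\ell$ if the history is constant, the staleness is geometric and $q=\min(1,N\eps)$.
\end{enumerate}
\end{proposition}

This is proved in Appendix B.

\begin{proof}[Proof of Theorems \ref{main} and \ref{general}]
A coupling of $\bar\xi$ and $\zeta$ extends to a coupling in our sense. To extend it, sample $(\gamma_k,\tau_k)_k$ from its conditional law given $\bar\xi$, and $W$ from its conditional law given $\zeta$. Theorem \ref{general} then follows from \eqref{up} and Proposition \ref{gauss}, with $q=\PP(\tau<N)$.

For Theorem \ref{main}, take $N=\lfloor T\ba/\eta\rfloor$, which we may assume is positive. If $\alpha\le1$, then $\eta Nq\le T$. If $\alpha>1$, then $\eta Nq\le\eta\eps N^2\le T^2$. Thus \eqref{hor} holds with $\Lambda=\max(T,T^2)$, and $R\le(1+T)\ba$. Propositions \ref{red} and \ref{gauss} give all the assertions.
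\end{proof}

The factor $\ba$ has a simple meaning. For large $\alpha$, the algorithm reuses its initial gradients for so long that it can travel a distance of order $\alpha$. Only about $1/\eta$ of its reads are fresh, and each of these can move it by about $\alpha\eta$.

\section{Optimality of the error bound}

Let $\mathcal F_k$ be generated by $(\gamma_l,\tau_l)_{l<k}$ and $(W_s)_{s\le k}$. We call a coupling \emph{stepwise} if, for every $k$, each of $(\gamma_k,\tau_k)$ and $(W_s-W_k)_{k\le s\le k+1}$ is independent of $\mathcal F_k$. Examples are the independent coupling and any matching of one update with one Brownian increment.

\begin{theorem}\label{lower}
Let $d=1$, $n=2$, $f_{1,2}(x)=x^2/2\pm x$ and $x_l=1$ for $l\le0$, with geometric staleness. For all $T>0$ and $\mu_0\in(0,1)$ there are $c,\eta_0>0$ such that, whenever $\eta\le\eta_0$ and $\mu_0\le\mu<1$:
\begin{enumerate}
\item[(a)] every coupling satisfies $\PP(\Err_T\ge c\,\ba\,\eta\,\ell)\ge1/2$;
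\item[(b)] every stepwise coupling satisfies $\|\Err_T\|_2\ge c\,\ba\sqrt\eta$.
\end{enumerate}
\end{theorem}

Thus parts (a) and (c) of Theorem \ref{main} are sharp in $\eta$ and $\mu$ simultaneously. The proof compares large increments over short windows, an idea due to B\'artfai \cite{Bar}. In this example ASGD has a maximal downward speed, and the SME occasionally exceeds it.

\begin{proof}
It suffices to consider the first $N=\lfloor t\ba/\eta\rfloor$ steps, where $t=\min(T,1/100)$. Then $\eta Nq\le t$ and $R\le2\ba$. For small $\eta$ we also have $\eta N\ge t\ba/2$. The positive constants $c$ below, and the required smallness of $\eta$, depend only on $T$ and $\mu_0$.

\emph{The size of the noise.} We have $1-\eta k\le\bar x_k\le1-\eta k/2$ for $0\le k\le N$. Indeed, if this holds up to an index $k<N$, then $1/2\le1-\eta Nq\le\E\bar x_{k-\tau}\le1$, and so it holds at $k+1$. We claim that
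\begin{equation}\label{varlow}
\bar\sigma_k^2=1+\Var(\bar x_{k-\tau})\ge c\,\ba\qquad(N/2\le k<N).
\end{equation}
This is clear if $\alpha\le1$. If $\alpha>1$, then $t/(2\alpha)\le N\eps\le1/100$. The event $\{\tau\ge k\}$ has probability at least $1/2$, and on it $\bar x_{k-\tau}=1$. The event $\{\tau\le k/2\}$ has probability at least $1-e^{-N\eps/4}\ge c/\alpha$, and on it $\bar x_{k-\tau}\le1-\eta N/8\le1-c\alpha$. This proves \eqref{varlow}.

\emph{The speed of the algorithm.} Write $x_{k+1}=x_k-\eta x_{k-\tau_k}+\eta b_k$ with independent uniform signs $b_k$. Let $\nu$ be the number of $k<N$ with $\tau_k<N$. Markov's inequality gives $\PP(\eta\nu>1/6)\le0.06$. Since $\exp(\sum_{l<k}b_l-k/2)$ is a supermartingale, the inequalities $\sum_{l<k}b_l-k/2\le1/\eta$ hold for all $k$ with probability at least $1-e^{-1/\eta}$.

Suppose that they hold and that $\eta\nu\le1/6$. If $x_l\le2$ for all $l<k$, then the first $k$ increments are at least $-3\eta$, and hence
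\[
x_k\le1-\eta k+3\eta^2k\nu+\eta\sum_{l<k}b_l\le2 .
\]
By induction $x_k\le2$ for all $k\le N$. Therefore, with probability at least $0.9$,
\begin{equation}\label{speed}
x_{k+m}-x_k\ge-3\eta m\qquad\text{for all }0\le k\le k+m\le N .
\end{equation}

\emph{The speed of the equation.} By \eqref{decU}, \eqref{estU} and Chebyshev's inequality, there is a constant $K_1$ such that, with probability at least $0.9$,
\[
U_{k+m}-U_k\le K_1\eta m+\eta(Z_{k+m}-Z_k)\qquad\text{whenever }m\ge\ba,\ 0\le k\le N-m .
\]
Take $m=\lfloor c_1\ba\ell\rfloor$, with $c_1\in(0,1]$ to be fixed. For small $\eta$ we have $m\ge\ba$, and $[N/2,N]$ contains at least $c/(\eta\ell)$ nonoverlapping intervals $[k,k+m]$ with integer endpoints. The increments of $Z$ over them are independent centered Gaussians. By \eqref{varlow}, their variances are at least $c\ba m$. Each of them is therefore below $-(K_1+5)m$ with probability at least $c\exp(-K_2c_1\ell)$, where $K_2\ge1$ does not depend on $c_1$.

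Choose $c_1=1/(2K_2)$, so that this probability is at least $c\sqrt\eta$. For small $\eta$, at least one such increment occurs with probability at least $0.9$. Under any coupling, the three events of probability $0.9$ occur together with probability at least $0.7$. On their intersection some interval has $U_{k+m}-U_k\le-5\eta m$. Comparison with \eqref{speed} gives $\Err_T\ge\eta m$, which proves (a).

\emph{Stepwise couplings.} Under such a coupling, the $\bar\xi_k-\zeta_k$ are martingale differences. As $\bar\xi_k\ge-2$ and $\bar\sigma_k\ge1$,
\[
\E(\bar\xi_k-\zeta_k)^2\ge\E(-\zeta_k-2)_+^2\ge c\,\bar\sigma_k^2 .
\]
By \eqref{varlow}, $\|\D(\bar\xi-\zeta)\|_2^2\ge cN\ba\ge c\,\ba^2/\eta$. For small $\eta$, (b) now follows from \eqref{down}.
\end{proof}

\section{Conclusion}

For a run started from one point, SME-ASGD follows the whole ASGD trajectory with an error of order $\ba\eta\log(1/\eta)$, and this order cannot be improved in general. The error is far below the scale $\ba\sqrt\eta$ of the fluctuations, however large the mean delay is. Some questions remain open. For $d\ge2$, a factor $\sqrt{\log(1/\eta)}$ separates our upper and lower bounds if the history is arbitrary or if the constant must be independent of $n$. We do not claim that the dependence on $d$ is optimal, and our constants grow with the horizon $T$.

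\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A: estimates for the coefficients of the SMEs}

We prove Lemma \ref{coef}. Araki and Yamagami \cite{AY} showed that the map $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert--Schmidt norm. Let $V,V'\in L^2(\nu;\RR^d)$ for some measure $\nu$. Applying their result to the operators $v\mapsto\langle V,v\rangle$ and $v\mapsto\langle V',v\rangle$ gives
\begin{equation}\label{ay}
\Bigl|\Bigl(\int VV^\top d\nu\Bigr)^{1/2}-\Bigl(\int V'V'^\top d\nu\Bigr)^{1/2}\Bigr|^2\le2\int|V-V'|^2d\nu .
\end{equation}
For $s<N$, the read time $s-\tau$ is nonnegative with probability at most $q$. This fact and \eqref{ay} prove \eqref{lip} for $g$ and $\sigma$.

\subsection{A formula for the coefficients of SME-ASGD}

Let $\mathcal E$ be a standard exponential variable and let $\tau''$ be a geometric delay, with $\gamma,\mathcal E,\tau''$ independent. Put
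\begin{equation}\label{taus}
\tau=\Bigl\lfloor\frac{\mathcal E}{\log(1/\mu)}\Bigr\rfloor,\qquad
\tau'=\frac{\mathcal E}{\eps},\qquad
\chi=\nabla f_\gamma(x_{-\tau''})-\nabla f_\gamma(x_0).
\end{equation}
Then $\tau$ is geometric, $|\chi|\le2M$ and $\PP(\tau'\le N)\le q$. Since $\eps\le\log(1/\mu)\le\eps/\mu$, we have $0\le\tau'-\tau\le1+\mathcal E$. Define
\[
\tilde V_s=\nabla f_\gamma\bigl(z((s-\tau')_+)\bigr)+\one_{\{s<\tau'\}}\chi .
\]
Its law $\nu_s$ solves $\dot\nu_s=\eps\bigl(\mathrm{Law}(\nabla f_\gamma(z(s)))-\nu_s\bigr)$ and starts from the law of $\nabla f_\gamma(x_{-\tau})$. Hence, with $u(s)=\nabla f(z(s))-\E\tilde V_s$, for almost every $s$,
\[
\frac d{ds}\E\tilde V_s=\eps u(s),\qquad
\frac d{ds}\Cov\tilde V_s=\eps\bigl(\mathcal C(z(s))-\Cov\tilde V_s+u(s)u(s)^\top\bigr).
\]
Compare these equations with \eqref{sme}, using $\Delta t/\alpha=\eps$ and $1/\mu=1+\eps/\mu$. The result is
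\begin{equation}\label{formula}
\tilde g_s[z]=\E\tilde V_s,\qquad
\tilde\sigma_s[z]^2=\Cov\tilde V_s+\frac\eps\mu\int_0^s\eps e^{-\eps(s-r)}u(r)u(r)^\top dr .
\end{equation}
In particular, $\Sigma$ stays positive semidefinite.

We have $|\tilde V_s|\le M+L\one_{\{\tau'\le s\}}|z-x_0|_{[0,s]}$. Replacing $z$ by $z'$ changes $\tilde V_s$ by at most $L\one_{\{\tau'\le s\}}|z-z'|_{[0,s]}$, and it changes $u(r)$, $r\le s$, by at most $2L|z-z'|_{[0,s]}$. The measure on $[0,s]$ in \eqref{formula} has mass at most $q/\mu_0$. Apply \eqref{ay} on the disjoint union of the probability space and $[0,s]$. This proves \eqref{lip} for $\tilde g$ and $\tilde\sigma$.

\subsection{Comparison with the discrete coefficients}

Let $z$ be a sequence. Since the geometric law is memoryless,
\[
V_s=\nabla f_\gamma\bigl(z((s-\tau)_+)\bigr)+\one_{\{s<\tau+1\}}\chi
\]
has mean $g_s[z]$ and covariance $\sigma_s[z]^2$. The indicators in $V_s$ and $\tilde V_s$ differ on an interval of length at most $1+\mathcal E$. A given jump of $z$ lies between the two read times for a set of $s$ of length at most $\tau'-\tau$. For $s<N$ this requires $\tau<N$. Therefore
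\[
\int_0^N|V_s-\tilde V_s|\,ds\le(1+\mathcal E)\bigl(L\one_{\{\tau<N\}}\TV(z)+2M\bigr).
\]
As $\E[\mathcal E\mid\tau<N]\le1$, taking expectations proves the first bound in \eqref{cons}.

Now take $z=\bar x$. By \eqref{mean}, the gradient terms in $V_s$ and $\tilde V_s$ differ by at most $K\eta(2+\mathcal E)$. Thus
\[
\int_0^N\E|V_s-\tilde V_s|^2ds\le K(\eta^2N+1)\le KR^2 .
\]
Similarly, $|u(r)|\le K\eta\min(N,2/\eps)+2Me^{-\eps r}$, which gives $|u(r)|^2\le K\eta^2N/\eps+Ke^{-2\eps r}$. The trace of the last term in \eqref{formula}, integrated over $s\in[0,N]$, is therefore at most
\[
\frac\eps{\mu_0}\int_0^N|u(r)|^2dr\le K(\eta^2N^2+1)\le KR^2 .
\]
The second bound in \eqref{cons} follows from \eqref{ay}. \qed

\setcounter{section}{2}\setcounter{subsection}{0}\setcounter{equation}{0}
\section*{Appendix B: Gaussian coupling of the frozen noise}

We use four published inequalities. Throughout, $p\ge2$, and the $y_i$ are independent centered vectors in a Euclidean space.
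\begin{itemize}
\item[(F1)] (Sakhanenko \cite{Sak}, bounded case.) Suppose that the $y_i$ are real and $|y_i|\le1$. They can be coupled with independent centered Gaussians $y_i'$ of the same variances so that $\E e^{\D(y-y')/C}\le1+(\sum\E y_i^2)^{1/2}$.
\item[(F2)] (Talagrand's inequality, in the moment form that follows from \cite{KR}.) If $|y_i|\le b$, and $\sum\E\langle z,y_i\rangle^2\le v$ for all unit vectors $z$, then
\[
\Bigl\|\sum y_i\Bigr\|_p\le C\Bigl(\bigl(\textstyle\sum\E|y_i|^2\bigr)^{1/2}+\sqrt{pv}+pb\Bigr).
\]
\item[(F3)] (Bernstein's inequality in Hilbert space \cite{Pin}.) If $\sum_i\E|y_i|^j\le2\,j!$ for all integers $j\ge2$, then $\|\D(y)\|_p\le Cp$.
\item[(F4)] (\cite{BY}.) A real continuous martingale $\mathcal M$ with $\mathcal M_0=0$ satisfies $\|\mathcal M_t\|_p\le C\sqrt p\,\|\langle\mathcal M\rangle_t^{1/2}\|_p$.
\end{itemize}
Sequences of length $N$ are regarded as vectors in $(\RR^d)^N$. The map $J_i$ embeds $\RR^d$ as the $i$th block.

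\subsection{Replacing random covariances by their means}

\begin{lemma}\label{cov}
Let $Q_i$ be independent random symmetric matrices with $0\preceq Q_i\preceq I$. Put $Q=\operatorname{diag}(Q_i)$ and $\bar Q=\E Q$, and fix $p\ge2$. Conditionally on $Q$, there is a centered Gaussian pair $(Z',Z'')$ with marginal covariances $Q$ and $\bar Q$, whose joint covariance is a Borel function of $(Q,\bar Q)$, and which has the following property. For every $k$ and every unit vector $u\in\RR^d$, the conditional standard deviation $\rho$ of $\langle u,\sum_{i\le k}(Z_i'-Z_i'')\rangle$ satisfies
\[
\|\rho\|_p^2\le C\bigl(p+\log(1+\tr\bar Q)\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Resolvent bounds.} Let $(Av)_k=\sum_{i\le k}v_i$, $S=\bar Q^{1/2}$ and $F=SAS$. Since $2\langle v,Av\rangle=|\sum v_i|^2+\sum|v_i|^2$, the quadratic forms of $A$, $A^{-1}$ and $F$ are nonnegative. For $s\ge0$, put
\[
\Phi_s=(A^{-1}+s\bar Q)^{-1},\qquad \Pi_s=sF(I+sF)^{-1},\qquad \Psi_s=sF(I+sF)^{-2}.
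\]
Then $S\Phi_s=(I+sF)^{-1}SA$ and $\Pi_s=sS\Phi_sS$. Substituting $y=(I+sF^\top)v$ shows that $\langle y,\Pi_s^\top y\rangle\ge|\Pi_s^\top y|^2$ for all $y$. In particular $\Pi_s$ is a contraction.

The vector $r=\Phi_sv$ solves $r_j=(I+s\bar Q_j)^{-1}(r_{j-1}+v_j)$, so every $d\times d$ block of $\Phi_s$ is a contraction. For $r=\Phi_sJ_iv$ we get
\[
s|Sr|^2\le\langle r,(A^{-1}+s\bar Q)r\rangle=\langle r_i,v\rangle\le|v|^2 .
\]
The same argument applies to the transpose. Hence
\begin{equation}\label{energy}
\|S\Phi_sJ_i\|_{\rm op}\le s^{-1/2},\qquad\|S\Phi_s^\top J_i\|_{\rm op}\le s^{-1/2}.
\end{equation}
We also need a quadratic estimate of the kind introduced in \cite{Mc}. For $z_s=(I+sF^\top)^{-1}z$, we have $-s\frac d{ds}|z_s|^2=2\langle z_s,\Pi_s^\top z_s\rangle\ge2|\Psi_s^\top z|^2$. Thus
\begin{equation}\label{square}
\int_0^\infty|\Psi_s^\top z|^2\,\frac{ds}s\le\frac{|z|^2}2 .
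\end{equation}

Let $H_s=s\Pi_sS\Phi_s$ and $\Omega_s=I-SH_s$. Differentiation gives $\dot H_s=2\Psi_sS\Phi_s$. The identity $A-\Phi_s=sA\bar Q\Phi_s$ gives $A\Omega_s=\Phi_s+s\Phi_s\bar Q\Phi_s$. Put $a=A^\top J_ku$ and
\[
\phi_s=\Omega_s^\top a=\Phi_s^\top J_ku+s(S\Phi_s)^\top S\Phi_s^\top J_ku .
\]
Then $S\phi_s=(I+\Pi_s^\top)S\Phi_s^\top J_ku$. Writing $\phi_{s,i}$ for the $i$th block, we deduce from \eqref{energy} that
\begin{equation}\label{phi}
|\phi_{s,i}|\le2,\qquad|S\phi_s|^2\le4\min(1/s,\tr\bar Q).
\end{equation}

\emph{The Gaussian pair.} Let $D=Q-\bar Q$, $\Omega=\Omega_{1/p}$ and $\Theta=\int_0^{1/p}\Omega_sD\dot H_s^\top ds$. Integrating the derivative of $\Omega_sD\Omega_s^\top$ gives $D-\Omega D\Omega^\top=S\Theta^\top+\Theta S$. Equivalently,
\[
(S+\Theta)(S+\Theta)^\top+\Omega Q\Omega^\top=Q+\Theta\Theta^\top+\Omega\bar Q\Omega^\top .
\]
Condition on $Q$. For standard Gaussian vectors $(G_1,G_2)$ and $(G_3,G_4,G_5)$, the two vectors
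\[
(S+\Theta)G_1+\Omega Q^{1/2}G_2\qquad\text{and}\qquad Q^{1/2}G_3+\Theta G_4+\Omega SG_5
\]
have the same law. Make them equal, and make the two groups conditionally independent given the common value. The joint law is Gaussian, and its covariance is Borel in $(Q,\bar Q)$ by the Gaussian regression formula. Take $Z'=Q^{1/2}G_3$ and $Z''=SG_1$. This construction does not involve $k$ or $u$, and
\[
\rho\le2|\Theta^\top a|+|Q^{1/2}\phi_{1/p}|+|S\phi_{1/p}| .
\]
By \eqref{phi}, the last term is at most $2\sqrt p$. The square of the middle term is a sum of independent variables in $[0,4]$ with total mean at most $4p$. Its $L^p$ norm is at most $Cp$ by (F2).

\emph{The main term.} We have $\Theta^\top a=\sum_iy_i$, where the vectors
\[
y_i=2\int_0^{1/p}\Psi_sS\Phi_sJ_iD_i\phi_{s,i}\,ds
\]
are independent and centered. For a unit vector $z$, put $c_s=|\Psi_s^\top z|$ and $\psi_s=(S\Phi_s)^\top\Psi_s^\top z$. Then
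\[
|\psi_{s,i}|\le\frac{c_s}{\sqrt s},\qquad|S\psi_s|\le\frac{c_s}s,\qquad
\langle z,y_i\rangle=2\int_0^{1/p}\langle\psi_{s,i},D_i\phi_{s,i}\rangle\,ds .
\]
The Cauchy--Schwarz inequality and \eqref{square} give $|y_i|^2\le2\int_0^{1/p}|D_i\phi_{s,i}|^2ds$. Since $\|D_i\|_{\rm op}\le1$ and $\E D_i^2\preceq\bar Q_i$, it follows from \eqref{phi} that
\[
|y_i|^2\le8/p,\qquad\sum_i\E|y_i|^2\le8\bigl(1+\log(1+\tr\bar Q)\bigr).
\]
Finally, let $b_{s,i}=\langle\psi_{s,i},Q_i\phi_{s,i}\rangle$. We have $|b_{s,i}|\le2c_ss^{-1/2}$ and $\sum_i\E|b_{t,i}|\le|S\psi_t||S\phi_t|\le2c_tt^{-3/2}$. Bounding each variance by a second moment, we obtain
\[
\sum_i\E\langle z,y_i\rangle^2\le8\iint_{s<t}\sum_i\E|b_{s,i}b_{t,i}|\,ds\,dt
\le32\iint_{s<t}c_sc_t\sqrt{\frac st}\,\frac{ds}s\frac{dt}t\le32 .
\]
The last step uses $2c_sc_t\le c_s^2+c_t^2$ and \eqref{square}. An application of (F2) completes the proof.
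\end{proof}

The next lemma follows the scheme of \cite{EMZ}. Lemma \ref{cov} takes the place of their comparison of matrix square roots, so that all partial sums are controlled at once.

\begin{lemma}\label{mart}
Let $\xi_i=\int_0^{t_*}P_{i,t}\,dB_{i,t}\in\RR^d$, with $t_*\ge1$. Here the $B_i$ are Brownian motions in independent filtrations, and $P_i$ is progressive in the $i$th filtration, with $\|P_{i,t}\|_{\rm op}\le1$. Suppose that $\sum_i\E|\xi_i|^2\le e^p$ for some $p\ge2$, and that
\begin{equation}\label{bern}
\E|\xi_i|^2\le1,\qquad\E|\xi_i|^j\le j!\,\E|\xi_i|^2\quad(j=2,3,\dots).
\end{equation}
On an extension of the probability space there are independent $\zeta_i\sim N(0,\Cov\xi_i)$ such that $\|\D(\xi-\zeta)\|_p\le Cp\sqrt{d\,t_*}$. The sequence $\zeta$ is independent of the joint $\sigma$-field at time $0$.
\end{lemma}

Condition \eqref{bern} holds if $|\xi_i|\le1$. Since $j^{j/2}\le j!$, it also holds if $\xi_i$ is conditionally a centered Gaussian with conditional second moment at most $1$.

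\begin{proof}
Apply Lemma \ref{cov} to $Q_t=\operatorname{diag}(P_{i,t}P_{i,t}^\top)$ for each $t$. Gaussian regression represents the resulting pair as $Z''=\Gamma_tZ'+\Gamma_t'G$, with $G$ an independent standard Gaussian. The matrices $\Gamma_t,\Gamma'_t$ are progressive, and $\Gamma_tQ_t\Gamma_t^\top+\Gamma_t'\Gamma_t'^\top=\bar Q_t$. Let $\xi(t)=(\int_0^tP_i\,dB_i)_i$. With a new Brownian motion $B'$, define
\[
\zeta=\int_0^{t_*}\bigl(\Gamma_t\,d\xi(t)+\Gamma_t'\,dB_t'\bigr).
\]
This martingale has the deterministic, block diagonal bracket $\int\bar Q_t\,dt$. By L\'evy's theorem, $\zeta$ has the stated law and independence property.

The variable $\langle u,\sum_{i\le k}(\xi_i-\zeta_i)\rangle$ is the endpoint of a continuous martingale with bracket $\int_0^{t_*}\rho_t^2dt$. We have $\int_0^{t_*}\tr\bar Q_t\,dt\le e^p$. By (F4), Minkowski's inequality and Jensen's inequality, the squared $L^p$ norm of this variable is at most
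\[
Cp\int_0^{t_*}\bigl(p+\log(1+\tr\bar Q_t)\bigr)dt\le Cp^2t_* .
\]
Summing over a basis of $\RR^d$ gives $\|\sum_{i\le k}(\xi_i-\zeta_i)\|_p\le Cp\sqrt{d\,t_*}$ for each $k$.

Split the indices into at most $e^p+1$ consecutive blocks, each with $\sum\E|\xi_i|^2\le2$. Within a block, the maximal partial sums of $\xi$ and of $\zeta$ have $L^p$ norm at most $Cp$, by (F3). Taking the maximum over the blocks and their endpoints costs a factor $(e^p+1)^{1/p}\le C$.
\end{proof}

\subsection{Proof of Proposition \ref{gauss}(i) and (ii)}

By \eqref{size}, for a large enough $K$ the vectors $\xi_i=\bar\xi_i/(KR)$ satisfy $|\xi_i|\le1$ and $\sum\E|\xi_i|^2\le e^\ell$. Part (ii) follows at once from (F1).

For (i), we may assume that each $\xi_i$ has finite support. Indeed, conditional expectations on increasingly fine finite partitions satisfy the same two bounds, and the estimate passes to a weak limit of the couplings.

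The centered laws on a finite set form a polytope whose extreme points have affinely independent supports. Write the law of $\xi_i$ as a mixture of these, and draw one of them at time $0$. Starting from the origin, run a Brownian motion in the corresponding simplex until it reaches a face. Continue within that face, and so on, until a vertex is reached at a time $\theta_i$. This defines a martingale $\xi_i(t)=\int_0^tP_i\,dB_i$ in the unit ball. Here $P_{i,t}$ is a nonzero orthogonal projection before $\theta_i$ and vanishes afterwards. Barycentric coordinates are bounded martingales, so the terminal value has the law of $\xi_i$, and we identify the two. We carry out this construction independently for each $i$.

It\^o's isometry gives $\E\theta_i\le\E|\xi_i|^2$. It also shows that the conditional mean of $(\theta_i-t)_+$ at time $t$ is at most $1$. By repeated use of Markov's inequality, $\PP(\theta_i>2j)\le2^{-j}\E|\xi_i|^2$ for integers $j\ge1$. With $t_*=2\lceil2\ell\rceil$, we get $\sum_i\PP(\theta_i>t_*)\le1$. Hence, by (F2),
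\[
\Bigl\|\sum_i|\xi_i-\xi_i(t_*)|\Bigr\|_\ell\le2\Bigl\|\sum_i\one_{\{\theta_i>t_*\}}\Bigr\|_\ell\le C\ell .
\]
Lemma \ref{mart}, with $p=\ell$, couples the $\xi_i(t_*)$ with Gaussians at a cost of $C\sqrt d\,\ell^{3/2}$. Add to these independent Gaussians with the missing covariances $\Cov(\xi_i-\xi_i(t_*))$. Their total trace is at most $4$, so they add at most $C\sqrt\ell$ to the error. Multiplying by $KR$ proves (i). \qed

\subsection{Proof of Proposition \ref{gauss}(iii)}

The extra factor $\sqrt\ell$ in (i) comes from the duration $t_*$. To avoid it, we embed the randomness of the delay in unit time and treat the sample index by (F1).

\emph{Continuous delays.} Construct independent pairs $(\tau_k,\tau_k')$ as in \eqref{taus}. Let $\hat x$ be the piecewise linear interpolation of $\bar x$, equal to $x_0$ on $(-\infty,0]$. By \eqref{mean}, the functions $h_i=\nabla f_i\circ\hat x$ are $K\eta$-Lipschitz and bounded by $KR$ on $(-\infty,N]$. Put
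\[
\xi_k'=\E h_\gamma(k-\tau')-h_{\gamma_k}(k-\tau_k').
\]
Then $\E|\bar\xi_k-\xi_k'|^2\le K\eta^2$, so Doob's inequality gives $\|\D(\bar\xi-\xi')\|_2\le K\eta\sqrt N\le KR$. By \eqref{ay}, the two corresponding Gaussian sequences can be coupled with the same bound. It therefore suffices to treat $\xi'$.

\emph{A martingale decomposition.} Let $\omega_k=\gamma_k$ if $\tau_k'<N$, and $\omega_k=n+\gamma_k$ otherwise. These labels are i.i.d.\ on $\{1,\dots,2n\}$. Let $\mathcal G_j$ be generated by the sequence $(\min(\omega_k,j))_k$. Taking successive conditional expectations of $\xi_k'$ along $\mathcal G_1\subset\dots\subset\mathcal G_{2n}$ gives the orthogonal decomposition
\begin{equation}\label{doob}
\xi_k'=\sum_{j=1}^{2n-1}\beta_{k,j}v_{k,j}+\Delta_k,\qquad\Delta_k=\xi_k'-\E[\xi_k'\mid\omega_k].
\end{equation}
Here, with $\pi_j=\PP(\omega_k=j\mid\omega_k\ge j)$,
\[
\beta_{k,j}=\one_{\{\omega_k=j\}}-\pi_j\one_{\{\omega_k\ge j\}},\qquad
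v_{k,j}=\E[\xi_k'\mid\omega_k=j]-\E[\xi_k'\mid\omega_k>j].
\]
The deterministic vectors $v_{k,j}$ are bounded by $KR$ and are $K\eta$-Lipschitz in $k$. For $j>n$, they do not depend on $k$ and are bounded by $2M$.

\emph{The delay term.} If $\omega_k>n$, then $\Delta_k=0$. Given $\omega_k=j\le n$, the variable $\tau_k'/N$ has density $\varrho(x)=\lambda e^{-\lambda x}/(1-e^{-\lambda})$ on $[0,1]$, where $\lambda=N\eps$. Write it as $\kappa(G)$, with $\kappa$ increasing and $G$ standard normal with density $\varphi$. Since $\varphi(\lambda)\le e^{-\lambda}\le\lambda/(e^\lambda-1)$,
\[
\varphi(y)=\E[G\one_{\{G>y\}}]\le\lambda\PP(G>y)+\varphi(\lambda)
\le\lambda\PP(G>y)+\frac\lambda{e^\lambda-1}=\varrho(\kappa(y)).
\]
Thus $\kappa'=\varphi/(\varrho\circ\kappa)\le1$, whatever the value of $\lambda$. Given $\omega_k$, the vector $\Delta_k$ is therefore a centered $KR$-Lipschitz function of $G$. The Clark--Ocone formula represents it as $\int_0^1P_{k,t}\,dB_{k,t}$ with $|P_{k,t}|\le KR$, in a filtration that contains $\omega_k$ at time $0$.

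Moreover, $|\Delta_k|\le KR$ and $\sum_k\E|\Delta_k|^2\le KR^2Nq\le KR^2/\eta$. After rescaling, Lemma \ref{mart} with $t_*=1$ and $p=\ell$ gives a Gaussian sequence $\zeta^{(2n)}$ with the covariances of $\Delta$. It is independent of $\mathcal G_{2n}$, and
\begin{equation}\label{delaypart}
\|\D(\Delta-\zeta^{(2n)})\|_2\le K\sqrt d\,R\,\ell .
\end{equation}

\emph{The label terms.} Fix $j<2n$. Given $\mathcal G_j$, the $\beta_{k,j}$ are independent, centered and bounded by $1$. Their conditional variances are $Q_k=\pi_j(1-\pi_j)\one_{\{\omega_k\ge j\}}$. Put $p_j=\log(e^2+\sum_k\E Q_k)$. Apply (F1) conditionally on $\mathcal G_j$ and take expectations. This gives independent standard normals $G_k$, jointly independent of $\mathcal G_j$, with
\[
\bigl\|\D\bigl((\beta_{k,j}-Q_k^{1/2}G_k)_k\bigr)\bigr\|_2\le Cp_j .
\]
Use independent Brownian bridges to write $G_k=B_{k,1}$. Apply Lemma \ref{mart} with $d=t_*=1$, $p=p_j$ and $P_{k,t}=Q_k^{1/2}$, in filtrations that contain $\min(\omega_k,j)$ at time $0$. We obtain a scalar Gaussian sequence $\zeta^{(j)}$ with variances $\E Q_k$. It is independent of $\mathcal G_j$, and $\|\D(\beta_{\cdot,j}-\zeta^{(j)})\|_2\le Cp_j$. Summation by parts yields
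\begin{equation}\label{labelpart}
\bigl\|\D\bigl(((\beta_{k,j}-\zeta_k^{(j)})v_{k,j})_k\bigr)\bigr\|_2
\le Cp_j\Bigl(\max_k|v_{k,j}|+\sum_k|v_{k+1,j}-v_{k,j}|\Bigr)\le KR\,\ell .
\end{equation}
To check the last inequality, suppose first that $j\le n$. Then $\sum_k\E Q_k\le Nq\le\Lambda/\eta$, so $p_j\le K\ell$, and the expression in parentheses is at most $KR$. If $j>n$, that expression is at most $2M$, and $p_j\le\log(e^2+R/\eta)\le KR\ell$.

\emph{Assembling the coupling.} For $j<2n$, retain only the joint law of $\zeta^{(j)}$ and $(\min(\omega_k,j+1))_k$, and sample $\zeta^{(j)}$ from its conditional law given $\mathcal G_{j+1}$. Sample $\zeta^{(2n)}$ from its conditional law given $(\omega,\Delta)$. Use new independent randomness each time. Since $\beta_{\cdot,j}$ is $\mathcal G_{j+1}$-measurable, the bounds \eqref{delaypart} and \eqref{labelpart} are preserved.

The sequences $\zeta^{(1)},\dots,\zeta^{(j-1)}$ depend only on $\mathcal G_j$ and on the randomness used for them, while $\zeta^{(j)}$ is independent of these jointly. Hence all $2n$ sequences are independent. The vectors
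\[
\zeta_k'=\sum_{j<2n}\zeta_k^{(j)}v_{k,j}+\zeta_k^{(2n)}
\]
are therefore independent centered Gaussians. By orthogonality in \eqref{doob}, $\Cov\zeta_k'=\Cov\xi_k'$. Adding \eqref{delaypart} and the $2n-1$ bounds \eqref{labelpart} gives $\|\D(\xi'-\zeta')\|_2\le K(n+\sqrt d)R\,\ell$, which proves (iii). \qed

\end{document}
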